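# Quantized cost of reliable predictability in Langevin dynamics on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that the present state of a system carries about its future varies from one trajectory to the next, and dissipation has been proposed as a means of suppressing this variation. We determine how far the suppression can go when the amount of information is prescribed. We consider stationary overdamped Langevin systems with additive noise and smooth forces, on flat tori of any size and dimension, at any time lag. The budget of a system is its dimension plus the lag times its peak squared force. We prove that keeping the pointwise mutual information within mean-square error $\epsilon$ of a fixed $I>0$ takes a budget $\Theta(\log(1/\epsilon))$ if $e^I$ is an integer, and $\epsilon^{-2}$, up to logarithmic factors, otherwise. Equilibrium wells attain the first rate and a driven delay line attains the second. We also prove a finite-time lower bound on information fluctuations in terms of dimension, entropy production and traffic. For this mean budget, the exponent at non-integer $e^I$ lies between 1 and 2.

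---

Precision in a fluctuating system has a price. For currents and state observables, thermodynamic uncertainty relations express this price in terms of entropy production [1–4]. Nicoletti and Busiello [5] raised the corresponding question for information itself. They studied the pointwise mutual information (pMI) between two states of a Langevin trajectory a lag $\tau$ apart, and proposed the short-time decomposition
$$\mathcal F_\tau\simeq N/2+\mathcal F_H-2\tau(\Sigma-4\mathcal T)$$
of its variance. Here $N$ is the dimension, $\mathcal F_H$ the stationary varentropy, $\Sigma$ the entropy production rate and $\mathcal T$ the traffic. An expansion for a fixed system cannot tell how small $\mathcal F_\tau$ can be made. Related work bounds the pMI from above [6], limits the decrease of surprisal variance under a channel [7], or bounds that variance from below through the rate of change of entropy [8]. None of these gives the cost of making a prescribed amount of predictive information reliable.

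Here we find this cost, measured by dimension and peak force, for additive-noise dynamics on tori. It depends on whether the exponential of the information is an integer. Fluctuations around one bit, or around $\log_2 3$ bits, can be made exponentially small in the budget. Around 1.5 bits, the best decay is the inverse square root of the budget, up to logarithms.

The proof has three parts. We first show that a nearly constant pMI with non-integer exponential forces a rare event to become rapidly more likely just after the lag $\tau$. We then bound how fast a rare event can become more likely. Finally, we construct a system that meets the bound up to logarithms. No short-time expansion is used.

## I. Reliable predictability and its budget

By a *system* we mean a lag $\tau>0$ together with the stationary solution of
$$dx_t=F(x_t)\,dt+\sqrt2\,dW_t \tag{1}$$
on a flat $N$-dimensional torus, with $F$ smooth. Any constant positive-definite diffusion matrix $D$ reduces to this case by a linear change of variables, and $|F|^2$ then stands for $F^TD^{-1}F$.

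Let $\mu$ be the stationary law, $p_{\rm st}$ its density, and $P_t(x,dy)=p_t(y|x)\,dy$ the propagator. The pMI is
$$i_t=\log k_t(x_0,x_t),\qquad k_t(x,y)=\frac{p_t(y|x)}{p_{\rm st}(y)} .$$
Its mean is $I_t$ and its variance is $\mathcal F_t$. With $v=F-\nabla\log p_{\rm st}$, the entropy production rate and the traffic are
$$\Sigma=\langle|v|^2\rangle,\qquad \mathcal T=\tfrac14\langle|F|^2\rangle+\tfrac12\langle\nabla\!\cdot\!F\rangle .$$
Since $\nabla\cdot(p_{\rm st}v)=0$, the field $v$ is orthogonal to gradients in $L^2(\mu)$. Hence $\Sigma=\langle|F|^2+\nabla\cdot F\rangle$, and
$$\Sigma\le\langle|F|^2\rangle=2(\Sigma-2\mathcal T). \tag{2}$$

For $1\le q\le\infty$, define the dimensionless budget
$$\mathcal C_q=N+\tau\,\big\||F|^2\big\|_{L^q(\mu)} .$$
The mean budget $\mathcal C_1=N+2\tau(\Sigma-2\mathcal T)$ consists of the three resources that appear in Ref. [5]. The peak budget $\mathcal C_\infty$ charges for the largest force.

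A system *delivers $I$ with error $\epsilon$* if
$$\langle(i_\tau-I)^2\rangle=\mathcal F_\tau+(I_\tau-I)^2\le\epsilon .$$
Let $\mathcal C^*(I,\epsilon)$ be the infimum of $\mathcal C_\infty$ over all such systems. Our main result is the following.

**Theorem 1.** *For each $I>0$ there are constants $c,C>0$ such that, for all sufficiently small $\epsilon$,*
$$c\log\frac1\epsilon\le\mathcal C^*(I,\epsilon)\le C\log\frac1\epsilon\qquad\text{if }e^I\in\mathbb N,$$
$$\frac{c}{\epsilon^2\log(1/\epsilon)}\le\mathcal C^*(I,\epsilon)\le\frac{\log^C(1/\epsilon)}{\epsilon^2}\qquad\text{if }e^I\notin\mathbb N .$$

## II. Kinetic and thermodynamic limits on information fluctuations

### A. Non-integer information forces a leak

For $I\ge0$, we measure the distance from the special values by
$$d(I)=\min_{n\in\mathbb N}|1-ne^{-I}|\le\tfrac13 .$$
If the pMI is nearly constant, the kernel $k_\tau$ is close to $e^I$ on a set of allowed pairs and close to zero elsewhere. Define this set, and the probability of leaking out of it, by
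$$\mathcal A=\{(x,y):|\log k_\tau(x,y)-I|\le1\},\qquad m(t)=\Pr[(x_0,x_t)\notin\mathcal A].$$
The set $\mathcal A$ is held fixed as $t$ varies.

If the leak stayed small until time $2\tau$, the propagator would be nearly a projection. Its rank would be close to $e^I$, which would then be close to an integer. Exactly idempotent Markov kernels are classical [9]. We need the following quantitative statement (see Methods).

**Lemma 1.** *Suppose a system delivers $I\ge0$ with error $\epsilon$, where $0<\epsilon\le(d/36)^2$ and $d=d(I)$. Then at some time $t>\tau$,*
$$\epsilon\le m(t)\le4\epsilon\qquad\text{and}\qquad\tau\,\dot m(t)\ge d/70 .$$

An event of probability about $\epsilon$ must therefore grow at a rate that does not vanish with $\epsilon$.

### B. Thermokinetic uncertainty relation

Two speed limits restrict such growth.

**Lemma 2.** *Let $t>\tau$, $m=m(t)>0$ and $L=\log(1/m)$. For every $q\in[1,\infty]$,*
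$$(\tau\dot m)^2\le m\,\big[\tau\Sigma+2(I_{\tau/2}-I_\tau)\big], \tag{3}$$
$$(\tau\dot m)^2\le40\,m^{2-1/q}L\,(\mathcal C_q+3L). \tag{4}$$
*In addition, every system satisfies*
$$I_{\tau/2}-I_\tau\le\tau\langle|F|^2\rangle+\tfrac32N. \tag{5}$$

Inequality (3) is a version of the uncertainty relation of Koyuk and Seifert for state observables [3], restricted to the interval $[\tau/2,\tau]$. We prove it directly, in the spirit of Ref. [4]. Combined with Lemma 1, it gives a bound that contains no time derivative.

**Theorem 2.** *Every system satisfies, with $d=d(I_\tau)$,*
$$\mathcal F_\tau\ \ge\ \frac{(d/140)^2}{1+\tau\Sigma+2(I_{\tau/2}-I_\tau)}\ \ge\ \frac{(d/280)^2}{N+2\tau(\Sigma-2\mathcal T)} . \tag{6}$$

### C. The optimal exponent

The standard uncertainty relation yields only a cost of order $1/\epsilon$. When the force is bounded, inequality (4) gains a further factor of $m$, up to logarithms. This doubles the exponent.

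**Theorem 3.** *Under the assumptions of Lemma 1, for every $q\in[1,\infty]$,*
$$\mathcal C_q+3\log\frac1\epsilon\ \ge\ \frac{(d/1800)^2}{\epsilon^{2-1/q}\log(1/\epsilon)} .$$

The case $q=\infty$ is the second lower bound of Theorem 1. We have not optimized the constants.

## III. Optimal control of information fluctuations

### A. Equilibrium wells

If $e^I$ is an integer, take a ring with $e^I$ identical deep wells. During a suitable lag, the particle forgets its position within its well but remains in that well. Then $k_\tau\approx e^I$ for pairs in the same well and $k_\tau\approx0$ otherwise. In Methods we show that the error is exponentially small in $\mathcal C_\infty$. We also show that, for any $I>0$, no family of systems has an error that decays faster than exponentially.

### B. A dissipative delay line

Non-integer values are easy to obtain in discrete time. A step from $b\in\mathbb Z_3$ to one of the two other values has constant pMI $\log(3/2)$. Hidden states and time-dependent rates can implement such transition matrices [10]. Here, however, the dynamics must be autonomous and stationary, and every auxiliary variable counts toward the pMI, including any clock.

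We write the successive values of the discrete chain as sparse, randomly spaced marks on a moving belt. The state is the content of the belt, and the transit time is slightly shorter than $\tau$. The contents at times $0$ and $\tau$ are then disjoint, almost adjacent pieces of one record. Because the spacings are memoryless, the two pieces depend on each other only through the last mark of the first and the first mark of the second. These two marks are almost always exactly one step of the chain apart. The clock that advances the belt loses its own phase during the lag, so it contributes almost no information.

**Theorem 4.** *For every $I>0$ and all sufficiently small $\epsilon$, some system delivers $I$ with error $\epsilon$ and has $N$, $\sup|F|$, $I_{\tau/2}$ and $\epsilon^2\tau$ all bounded by a fixed power of $\log(1/\epsilon)$.*

This gives the remaining upper bound of Theorem 1. It also separates driven from equilibrium systems. If $e^I\notin\mathbb N$ and $\Sigma=0$, Lemma 1 and (3) force $I_{\tau/2}\ge c/\epsilon$. The driven system needs to hold only polylogarithmic information at half the lag.

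## IV. Discussions

For the systems considered here, information fluctuations can be removed at every value of the information, but the price takes two very different forms. At logarithms of integers, trapping suffices and no dissipation is needed. At all other values the system must in effect time the lag to relative precision $\epsilon$, and the peak budget is $\epsilon^{-2+o(1)}$. Since $d(I)\le e^{-I}/2$, the effect is strongest for systems that carry a few bits. It is invisible in the short-time limit of a fixed system, where $I_\tau$ diverges.

Three questions remain open. First, the exponent is sharp for the peak budget, whereas for $\mathcal C_q$ our results place it between $2-1/q$ and $2$. Second, the dimension of our delay line grows polylogarithmically, and we do not know the optimal cost in fixed dimension. Third, we do not know whether equilibrium systems with unlimited budget can deliver a non-integer $e^I$ with vanishing error.

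## V. Methods

For measures, $\|\cdot\|$ is the total variation norm. We write $G_t$ for the propagator of free diffusion on the torus, and $A=\sup|F|$.

### A. Proof of Lemma 1

Put $K=e^I$ and $k=k_\tau$, and let $\chi$ be the indicator of $\mathcal A$. Integrals and norms of kernels refer to $\mu\otimes\mu$, and
$$(f*g)(x,y)=\int f(x,z)g(z,y)\,\mu(dz).$$
Each $k_t$ is doubly stochastic. Composition on either side with a kernel between $0$ and $k_t$ is therefore an $L^1$ contraction.

With $\zeta=i_\tau-I$,
$$\|k-K\chi\|_1=\langle|1-e^{-\zeta}|\,1_{|\zeta|\le1}\rangle+\Pr[|\zeta|>1]\le2\langle|\zeta|\rangle\le2\sqrt\epsilon .$$
Hence $\kappa=\min(k,K\chi)$ satisfies $\|k-\kappa\|_1+\|K\chi-\kappa\|_1\le2\sqrt\epsilon$, and
$$0\le K-\int\kappa^2=K\int(k-\kappa)+\int\kappa\,(K\chi-\kappa)\le2K\sqrt\epsilon. \tag{7}$$

Fix an integer $n\ge1$. Put $s=\tau/n$ and $m_n=m(\tau+s)$. The kernel $\chi*k_s$ takes values in $[0,1]$ and has the same integral as $\chi$. Since $K\chi\le ek$,
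$$K\|\chi*k_s-\chi\|_1=2K\int_{\mathcal A^c}\chi*k_s\le2e\,m_n .$$
Telescoping over $n$ steps gives $K\|\chi*k-\chi\|_1\le2en\,m_n$. The identity
$$\kappa*\kappa-\kappa=\kappa*(\kappa-k)+(\kappa-K\chi)*k+K(\chi*k-\chi)+(K\chi-\kappa)$$
then yields
$$\|\kappa*\kappa-\kappa\|_1\le4\sqrt\epsilon+2en\,m_n. \tag{8}$$

Let $S$ be the operator on $L^2(\mu)$ with kernel $\kappa$. It is Hilbert–Schmidt, and it is a contraction because $0\le\kappa\le k$. Its singular values $\sigma_j\in[0,1]$ satisfy $\sum\sigma_j^2=\int\kappa^2$. By Cauchy–Schwarz,
$$\sum\sigma_j^4\ge\operatorname{tr}(S^*S\,SS^*)=\int(\kappa*\kappa)^2 .$$
Rounding each $\sigma_j^2$ to $0$ or $1$ gives
$$\operatorname{dist}\Big(\int\kappa^2,\mathbb Z\Big)\le2\sum_j(\sigma_j^2-\sigma_j^4)\le2\int\big[\kappa^2-(\kappa*\kappa)^2\big]\le4K\|\kappa*\kappa-\kappa\|_1 .$$
Since $\operatorname{dist}(K,\mathbb Z)=Kd$, Eqs. (7) and (8) imply
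$$d\le18\sqrt\epsilon+22\,n\,m_n .$$

The assumption on $\epsilon$ now gives $m_n\ge d/(44n)$. Choose $n=\lfloor d/(176\epsilon)\rfloor$, so that $m_n\ge4\epsilon$. Because $d/(176\epsilon)\ge22$, we also have $n\ge d/(200\epsilon)$. Chebyshev's inequality gives $m(\tau)\le\epsilon$.

The smooth function $m$ thus crosses $[\epsilon,4\epsilon]$ within a time $\tau/n$. By the mean value theorem, $\tau\dot m\ge3\epsilon n\ge d/70$ at some point of the crossing. ∎

### B. Proofs of Lemma 2 and Theorems 2 and 3

Let $\psi$ be the indicator of $(x_0,x_t)\notin\mathcal A$. For $r\in[\tau/2,\tau]$, put
$$g_r(x,z)=\int(1-\chi(x,y))\,P_{t-r}(z,dy).$$
For each $x$, this function is smooth in $(r,z)$ and is either positive or identically zero. Points $x$ of the second kind contribute nothing to terms containing $g$.

Gradients act on $z$. Write $p_r=p_r(z|x)$ and $v_r=F-\nabla\log p_r$, and set
$$[h]=\int_{\tau/2}^\tau\langle h_r(x_0,x_r)\rangle\,dr .$$
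With $\mathcal L=\Delta+F\cdot\nabla$, we have $\partial_tg_r=-\partial_rg_r=\mathcal Lg_r$. Integration by parts gives $\dot m=\langle v_r\cdot\nabla g_r\rangle$ for every $r$, so
$$\tau\dot m=2\,[v_r\cdot\nabla g]. \tag{9}$$

The process $g_r(x_0,x_r)$ is a martingale in $[0,1]$ with mean $m$. Itô's formula and Jensen's inequality give
$$2\big[|\nabla g|^2\big]\le m,\qquad U:=\big[|\nabla g|^2/g\big]=\langle g_r\log g_r\rangle\Big|_{\tau/2}^{\tau}\le mL. \tag{10}$$

*Proof of (3).* We have $v_r=v-\nabla\log k_r$. The two terms are orthogonal, because $\int p_{\rm st}\,v\cdot\nabla k_r\,dz=0$. The Fokker–Planck equation gives $\langle|\nabla\log k_r|^2\rangle=-\dot I_r$. Hence
$$\big[|v_r|^2\big]=\tau\Sigma/2+I_{\tau/2}-I_\tau .$$
Cauchy–Schwarz in (9), together with (10), proves (3).

*An estimate on the change of stochastic entropy.* Put $s=\tau/2$ and
$$\Lambda_r=\int_0^r|F(x_u)|^2du,\qquad Y=\log p_s(x_s|x_0)-\log p_\tau(x_\tau|x_0).$$
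Let $Z$ be the Girsanov density of the path on $[0,s]$ relative to free diffusion, so that $\log Z=2^{-1/2}\int_0^sF\cdot dW+\Lambda_s/4$. Define
$$Y_1=\log\frac{p_s(x_s|x_0)}{G_s(x_s-x_0)\,Z},\qquad Y_2=\log Z-\frac{\Lambda_s}2,\qquad Y_3=\log\frac{G_\tau(x_\tau-x_0)}{p_\tau(x_\tau|x_0)} .$$
Each satisfies $\langle e^{Y_j}\rangle=1$. For $Y_1$ and $Y_3$ this is a change of measure, and $e^{Y_2}$ is an exponential martingale. Moreover,
$$Y=Y_1+Y_2+Y_3+\frac{\Lambda_s}{2}+\log\frac{G_s(x_s-x_0)}{G_\tau(x_\tau-x_0)} .$$

The kernel $G_s$ has positive Fourier coefficients, so $G_s\le G_s(0)$. Comparing the sums over periodic images term by term gives $G_s(0)\le2^{N/2}G_\tau(0)$. Pairing opposite images gives the standard bound $G_\tau(z)\ge G_\tau(0)e^{-|z|^2/4\tau}$ for $z\in\mathbb R^N$. The unwrapped displacement satisfies $|z|^2\le2\tau\Lambda_\tau+4|W_\tau|^2$. Therefore
$$Y\le\Lambda_\tau+\frac N2\log2+Y',\qquad Y'=Y_1+Y_2+Y_3+\frac{|W_\tau|^2}{\tau}. \tag{11}$$
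Stationarity gives $\langle Y\rangle=I_{\tau/2}-I_\tau$, and Jensen's inequality gives $\langle Y'\rangle\le N$. This proves (5).

By Hölder's inequality,
$$\langle e^{Y'/7}\rangle\le\langle e^{|W_\tau|^2/4\tau}\rangle^{4/7}=2^{2N/7}.$$
Jensen's inequality, conditioned on $\psi=1$, then gives $\langle\psi Y'\rangle\le m(2N\log2+7L)$. With $Q=\langle\psi\Lambda_\tau\rangle$, Eq. (11) yields
$$\langle\psi Y\rangle\le Q+m(2N+7L). \tag{12}$$

*Proof of (4).* The Markov property gives $[g|F|^2]\le Q$. The forward and backward equations give
$$\frac{d}{dr}\int g_r\,p_r\log p_r\,dz=-\int g_r\frac{|\nabla p_r|^2}{p_r}\,dz+\int F\cdot\nabla(g_rp_r)\,dz .$$
Integrate over $r$, average over $x_0$, and set $V=[g|\nabla\log p_r|^2]$. By Cauchy–Schwarz,
$$V\le\langle\psi Y\rangle+\sqrt{QV}+\sqrt{QU},\qquad\text{so}\qquad V\le2\langle\psi Y\rangle+2Q+U .$$
Equations (9), (10) and (12) now give
$$(\tau\dot m)^2\le4U\big[g|v_r|^2\big]\le8U(V+Q)\le40\,mL\,(Q+mN+3mL).$$
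The inequalities of Hölder and Minkowski give $Q\le m^{1-1/q}(\mathcal C_q-N)$, and (4) follows. ∎

*Proof of Theorem 2.* The first inequality is trivial if $d=0$ or $\mathcal F_\tau>(d/36)^2$. Otherwise, apply Lemma 1 with $I=I_\tau$ and any positive $\epsilon\in[\mathcal F_\tau,(d/36)^2]$. By (3),
$$(d/70)^2\le4\epsilon\,\big[\tau\Sigma+2(I_{\tau/2}-I_\tau)\big].$$
Let $\epsilon$ decrease to $\mathcal F_\tau$. For the second inequality, (2) and (5) show that the first denominator in (6) is at most $4\mathcal C_1$. ∎

*Proof of Theorem 3.* Evaluate (4) at the time given by Lemma 1. There $m^{2-1/q}\le16\,\epsilon^{2-1/q}$ and $L\le\log(1/\epsilon)$. Finally, $70^2\cdot640<1800^2$. ∎

### C. Changes of drift and the logarithmic lower bound

Suppose two processes with the noise of (1) start at the same point, and their drifts differ by at most $a$ during a time $t$. By Girsanov's theorem, the density of one path law relative to the other has second moment at most $e^{a^2t/2}$. Thus, for every event $E$,
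$$P'(E)^2\le e^{a^2t/2}P(E). \tag{13}$$
Apply this to the process started at $x'$ and shifted by $(1-t/\tau)(x-x')$. We obtain a Harnack inequality of the kind derived by change of measure in Ref. [11]:
$$P_\tau(x',E)^2\le P_\tau(x,E)\,\exp\Big[\frac\tau2\Big(2A+\frac{\operatorname{dist}(x,x')}\tau\Big)^2\Big]. \tag{14}$$

*The first lower bound of Theorem 1.* The argument works for every $I>0$. Rescale space and time so that $\tau=1$, and write $\mathcal C=\mathcal C_\infty=N+A^2$. Take $M$ large, depending only on $I$, and suppose that
$$\epsilon':=4\epsilon/I^2\le e^{-M^5\mathcal C}.$$

By Chebyshev's inequality, there is a point $x$ for which $E=\{y:|\log k_1(x,y)-I|\le I/2\}$ satisfies $P_1(x,E^c)\le\epsilon'$. On $E$,
$$e^{I/2}\mu\le P_1(x,\cdot)\le e^{3I/2}\mu. \tag{15}$$
Put $r=M^2\sqrt{\mathcal C}$. By (14), $P_1(x',E^c)\le e^{-M}$ whenever $\operatorname{dist}(x,x')\le2r$. If this ball covers the torus, stationarity gives $\mu(E^c)\le e^{-M}$. That contradicts $\mu(E)\le e^{-I/2}$.

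Otherwise, choose $x_*$ at distance $r$ from $x$, and let $\mathcal B$ be the ball of radius $r/2$ about $x_*$. From any point, the probability of a displacement of at least $r/4$ in unit time is at most
$$\Pr\big[\sqrt2|W_1|\ge r/8\big]\le2^{N/2}e^{-r^2/512}\le e^{-M^3\mathcal C}.$$
Let $t=M^2$. A diffusion from $x$ with constant drift $(x_*-x)/t$ ends within $r/4$ of $x_*$ at time $t$ with probability at least $1/2$. Apply (13) with $a=2\sqrt{\mathcal C}$, and then run the system for one more unit of time. This gives
$$P_{t+1}(x,\mathcal B\cap E)\ge\tfrac18e^{-2M^2\mathcal C}.$$
On the other hand, (15) and stationarity give
$$P_{t+1}(x,\mathcal B\cap E)\le\epsilon'+e^{3I/2}\mu(\mathcal B\cap E)\le\epsilon'+e^IP_1(x,\mathcal B)\le\epsilon'+e^{I-M^3\mathcal C}.$$
These bounds are incompatible for large $M$. Hence $\mathcal C\ge M^{-5}\log(I^2/4\epsilon)$. ∎

### D. From total variation to mean-square error

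Both constructions use piecewise constant forces and are analyzed in total variation. The next lemma converts such an analysis into the required statement.

**Lemma 3.** *Let $F$ be bounded and measurable, on a torus of volume $\mathrm{Vol}$. Suppose $\|k_\tau-K'\chi\|_1<\eta\le1/2$ for some indicator $\chi$ and constant $K'\ge1$. Fix $0<s\le\tau$ and put*
$$B=A^2s/2+\log(\mathrm{Vol}\cdot G_s(0)).$$
*Then a sufficiently fine mollification of $F$ delivers $\log K'$ with error $O\big(\eta\,(B+\log(K'/\eta))^2\big)$, and has $I_t\le B$ for all $t\ge s$.*

*Proof.* Mollification does not increase $A$, and the mollified forces converge almost everywhere to $F$. By Girsanov's theorem and Pinsker's inequality, $P_\tau(x,\cdot)$ converges in total variation for each $x$. By (14), all these kernels contract total variation by a common factor less than one, so their stationary laws converge too. The hypothesis therefore holds for a fine mollification, which we now use.

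For $t\ge s$, Cauchy–Schwarz, Jensen's inequality and the second-moment bound preceding (13) give
$$\langle e^{i_t/2}\rangle^2\le\langle1/p_{\rm st}(x_t)\rangle\,\langle p_t(x_t|x_0)\rangle\le\mathrm{Vol}\cdot\sup_z\int p_s(y|z)^2dy\le e^B .$$
In particular, $I_t\le B$. Since also $\langle e^{-i_\tau}\rangle=1$, the variable $\zeta=i_\tau-\log K'$ obeys
$$\Pr[|\zeta|>u]\le2e^{(B+\log K'-u)/2}.$$
The hypothesis and the bound $|1-e^{-\zeta}|\ge\frac12\min(|\zeta|,1)$ give $\langle\min(|\zeta|,1)\rangle\le2\eta$. Split $\langle\zeta^2\rangle$ at $|\zeta|=u_0:=B+\log K'+2\log(1/\eta)$. Both parts are $O(\eta u_0^2)$. ∎

### E. Wells

Consider one coordinate on a circle, pushed with a force of large magnitude $\ell$ toward the nearest point of a finite *target set*. Let $\nu_e$ be the law with density proportional to $\exp(-\ell|x-e|)$ on $|x-e|\le1/4$. The following hold up to errors $O(\exp(-c\ell))$, in probability or in total variation.

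**(a)** If the target set is fixed and lies within distance 2 of every point, the coordinate hits it within time $4/\ell$.

**(b)** Suppose the coordinate starts within $h\le1/4$ of a point $e$. Suppose also that, during a time $t\le5$, the force points toward $e$ at all distances less than 1 from $e$. Then the coordinate stays within $h+1/4$ of $e$. If $t\ge4/\ell$, its final law is $\nu_e$.

For (a), the distance to the target set is a reflected Brownian motion with drift $-\ell$. Failure requires its noise to exceed 2 at time $4/\ell$.

For (b), an exit requires $\sqrt2|W_{t'}-W_{t''}|\ge1/4+\ell(t'-t'')$ for some $t''<t'\le5$. This is impossible if $\sqrt2W$ oscillates by less than $1/8$ on each interval of a grid of mesh $1/(8\ell)$, and a union bound gives the first claim.

Until an exit, the coordinate agrees with the process on the line with force $-\ell\operatorname{sgn}(x-e)$. Couple this process to a stationary copy by driving their distances to $e$ with the same noise. The distances remain ordered, so both copies are at $e$ when the farther one arrives. As in (a), this happens by time $4/\ell$. The stationary law is exponentially close to $\nu_e$, which proves the second claim.

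*The first upper bound of Theorem 1.* Let $K=e^I\in\mathbb N$. On $\mathbb R/2K\mathbb Z$, take the even integers as targets and set $\tau=4/\ell$. The force is a gradient, and $\mu$ is exponentially close to the uniform mixture of the $K$ laws $\nu_e$.

Let $\chi$ indicate that two points lie in the same well. By (b), $\|k_\tau-K\chi\|_1=O(\exp(-c\ell))$. Lemma 3 with $s=\tau$ gives error $O(\ell^2\exp(-c\ell))$, while $\mathcal C_\infty\le1+4\ell$. ∎

### F. Proof of Theorem 4

Fix $K=e^I$ and a large integer $R$. Set
$$K'=\frac{R}{\lceil R/K\rceil},\qquad\rho=\frac{2\log R}R,\qquad\ell=\lceil\log^2R\rceil,\qquad\tau=4(R+\sqrt R).$$
Then $|\log K'-I|=O(1/R)$. A quantity is *negligible* if it decays faster than every power of $R$. Implicit constants may depend on $I$.

**Step 1: the belt.** For $a,b\in\mathbb Z_R$, call $a$ a successor of $b$, written $b\to a$, if $a-b\in\{1,\dots,\lceil R/K\rceil\}$ modulo $R$. A *word* is a sequence of $R$ cells, each either blank or marked with a type in $\mathbb Z_R$. Let $a(w)$ and $b(w)$ be the oldest and newest types in $w$, both set to $0$ for the blank word.

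One step of the chain $T$ deletes the oldest cell and appends a new one, which is marked with probability $\rho$. The new type is a uniform successor of the newest remaining type, or is uniform if no mark remains.

Let $\pi$ be the law in which cells are marked independently with probability $\rho$, the oldest type is uniform, and each later type is a uniform successor of the previous one. Taking a uniform successor preserves the uniform law, so $\pi$ is stationary. In stationarity, one step changes $a$ or $b$ with probability at most $2\rho$.

Define $\pi_b$ like $\pi$, but with the oldest type a uniform successor of $b$. The average of $\pi_b$ over $b$ is $\pi$. Except at the blank word, which has probability at most $R^{-2}$,
$$\pi_b(w)=K'\,1\{b\to a(w)\}\,\pi(w). \tag{16}$$

We claim that, for $0\le j-R\le2\sqrt R$,
$$\sum_w\pi(w)\,\|T^j(w,\cdot)-\pi_{b(w)}\|=O(\rho\sqrt R). \tag{17}$$
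Compare $T$ with a variant that remembers the newest type even after its deletion. The two agree unless all retained cells are blank at some step, which has probability at most $j(1-\rho)^{R-1}=O(1/R)$. In the variant, condition on the first $j-R$ new cells being blank. This event has probability at least $1-2\rho\sqrt R$, and given it, the final word has exactly the law $\pi_{b(w)}$. This proves (17).

**Step 2: encoding.** Words with at least $\ell$ marks have negligible probability under $\pi$. Encode the words with at most $\ell$ marks as strings in $\{\pm1\}^n$, where
$$n=\lceil\ell\log_2(R^2+1)\rceil=O(\log^3R).$$
Choose a map $f(w,\xi)$ that performs one step of $T$ when $\xi\in\{\pm1\}^n$ is uniform, with probabilities rounded to multiples of $2^{-n}$. It sends invalid strings and overflowing words to the blank word. Set $a=b=0$ on invalid strings.

From any string, this coded chain is at the blank word after $R$ steps with probability at least $R^{-3}$. After $R^5$ steps it has therefore forgotten its initial condition, up to a negligible error. Started from $\pi$, it agrees with $T$ for polynomially many steps, again up to a negligible error. Thus, after a burn-in of at least $R^5$ steps, any $O(R)$ consecutive words are negligibly far in law from the stationary chain $T$.

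**Step 3: the force field.** We alternate between copying and writing, as in the clocked simulation of discrete maps by differential equations [12]. The clock is a coordinate $\phi\in\mathbb R/4\ell\mathbb Z$ with constant force $\ell$. Its phase $\theta=\phi/\ell\in\mathbb R/4\mathbb Z$ obeys
$$d\theta=dt+\sqrt2\,dW/\ell .$$

There are three registers $\mathbf z,\mathbf y,\mathbf u\in(\mathbb R/4\mathbb Z)^n$, with signs read in $(-2,2]$. Each coordinate is pushed as in Sec. V E, toward the following target sets.

| Phase | $z_j$ | $y_j$ | $u_j$ |
|---|---|---|---|
| $[0,1)$: copy | $\{\pm1\}$ | $\{\operatorname{sgn}z_j\}$ | $\{0\}$ |
| $[2,3)$: write | $\{f_j(\operatorname{sgn}\mathbf y,\operatorname{sgn}\mathbf u)\}$ | $\{\pm1\}$ | $\{\pm1\}$ |
| otherwise: hold | $\{\pm1\}$ | $\{\pm1\}$ | $\{\pm1\}$ |

This autonomous system has $N=3n+1$ and $A^2\le N\ell^2=O(\log^7R)$.

Run it in stationarity from time $-5R^5$. Let $t_j$ be the successive first-passage times of the unwrapped phase upward through multiples of 4. Index them so that $t_0\le0<t_1$, and define $J$ by $t_J\le\tau<t_{J+1}$.

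Call the clock path *regular* if $0\le J-2-R\le2\sqrt R$ and
$$|\theta_t-\theta_s-(t-s)|\le0.1\qquad\text{for all }s,t\in[-5R^5,\tau+5]\text{ with }|t-s|\le5 .$$
By Gaussian tail bounds, irregular paths have negligible probability. The registers do not act on the clock. We may therefore condition on a regular clock path and treat the registers as a time-inhomogeneous Markov process.

**Step 4: one cycle.** Measure time from $t_j$. The cycle lasts between $3.9$ and $4.1$. Copying is active throughout $(0.1,0.9)$ and never after $1.1$. Writing is active throughout $(2.1,2.9)$ and never outside $[1.9,3.1]$.

Call a state *settled on $w$* if each coordinate of $\mathbf z$ is within $1/4$ of the corresponding bit of $w$. Starting from such a state, (a) and (b) give the following, up to negligible errors.

1. The register $\mathbf z$ keeps the signs $w$ until time $1.9$.
2. The register $\mathbf y$ reaches $w$ by time $0.4$, coordinate by coordinate, and stays within $1/4$ of it for the rest of the cycle.
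3. Each coordinate of $\mathbf u$ hits $0$ by time $0.4$. These coordinates evolve independently under odd forces, so their later signs are independent and fair. Between times $1.1$ and $1.4$ they reach a uniform string $\xi$, and they stay within $1/4$ of it.
4. The register $\mathbf z$ reaches $f(w,\xi)$ by time $2.4$ and stays within $1/4$ of it.

After time $3.1$, all register coordinates are held and evolve independently. By (b), their law at the end of the cycle is negligibly far from
$$\Gamma(w,\cdot)=2^{-n}\sum_\xi\nu_{f(w,\xi)}\otimes\nu_w\otimes\nu_\xi , \tag{18}$$
where $\nu_w$ is the product of the laws $\nu_e$ over the bits $e$ of $w$. This holds uniformly over states settled on $w$.

From an arbitrary state, the final hold phase produces a settled state, again by (a) and (b). Hence the words $w_j=\operatorname{sgn}\mathbf z(t_j)$ follow the coded chain, up to a negligible error. By Step 2, $(w_0,\dots,w_{J+1})$ is negligibly far in law from the stationary chain $T$.

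To read a word from a state $x$, use $\operatorname{sgn}\mathbf y$ if $\theta\in[1.5,3.5)$, and $\operatorname{sgn}\mathbf z$ otherwise. By items 1, 2 and 4, the word read during cycle $j$ is $w_j$ or $w_{j+1}$. Let $a(x)$ and $b(x)$ be the types of this word. Then $b(x_0)=b(w_1)$ except with probability $O(\rho)$.

**Step 5: the two-time law.** Let $\gamma$ be the segment of the clock path from $t_J$ to $\tau$. Let $H_\gamma(w,\cdot)$ be the law of the full state obtained by starting the registers from $\Gamma(w,\cdot)$ and running them along $\gamma$. Define it arbitrarily for words that are not encoded.

Condition on the clock path and on the history up to $t_1$. By Step 4, the law of $x_\tau$ is $T^{J-2}(w_1,\cdot)H_\gamma$, up to an error that is negligible on average. By (17), it is therefore within $O(\rho\sqrt R)$ of $\pi_{b(x_0)}H_\gamma$ on average.

For regular paths, $\gamma$ is determined by the phase during $[\tau-5,\tau]$. Given $x_0$, the phase $\theta_{\tau-5}$ is a wrapped Gaussian with variance of order $R/\ell^2$, so it is negligibly far from uniform. Thus $\gamma$ is independent of $x_0$, up to a negligible error. Let $H$ be the average of $H_\gamma$. Averaging over the clock gives
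$$\big\langle\|P_\tau(x_0,\cdot)-\pi_{b(x_0)}H\|\big\rangle=O(\rho\sqrt R). \tag{19}$$
Since $b(x_0)$ is uniform up to $O(\rho)$, averaging over $x_0$ also gives
$$\|\mu-\pi H\|=O(\rho\sqrt R). \tag{20}$$

Under $\pi(w)H(w,dx')$, the word read from $x'$ is one or two steps later than $w$. Hence $a(x')=a(w)$ except with probability $O(\rho)$. By (16), uniformly in $b$,
$$\big\|\pi_bH-K'\,1\{b\to a(\cdot)\}\,\pi H\big\|=O(\rho). \tag{21}$$
Combining (19)–(21), with $\chi(x,x')=1\{b(x)\to a(x')\}$, we obtain
$$\|k_\tau-K'\chi\|_1=O(R^{-1/2}\log R).$$

Finally, apply Lemma 3 with $s=1$, for which $B=O(\log^7R)$. The mollified system delivers $I$ with error $O(R^{-1/2}\log^{15}R)$ and has $I_{\tau/2}\le B$. Taking $R=\lceil C\epsilon^{-2}\log^{30}(1/\epsilon)\rceil$ with $C$ large proves Theorem 4 and completes the proof of Theorem 1. ∎
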